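\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\Large\bf Chaos in the Nonlinear Noisy Integrate\&Fire Model with Activity-Dependent Noise: a horseshoe on the boundary of blow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
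We study the Nonlinear Noisy Leaky Integrate and Fire (NNLIF) equation for one population, without delay or refractory state, with drift $-v+bN$ and diffusion $a_0+a_1N$, where $N$ is the firing rate. We prove that it is chaotic for a nonempty open set of parameters with $b<0$ and $a_1>0$. There is a compact set of classical solutions, defined for all times, on which time translation is conjugate to a suspension of the full shift on two symbols. Each of them is a limit of solutions that converge to a steady state, and also a limit of solutions that blow up. The parameters lie in an asymptotic regime of weak noise, weak inhibition and mean input just below threshold, and the chaotic set is not an attractor. For $b<0$ and $a_1=0$, in contrast, the steady state is known to be globally attracting.
\end{abstract}

\noindent{\bf AMS Class. No}: 35Q84, 35B44, 37B10, 37C29, 92B20

\section{Introduction}

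In the diffusion approximation of a large network of integrate and fire neurons \cite{BH,CCP}, the density $p(v,t)$ of the membrane potential and the firing rate $N(t)$ satisfy
\begin{gather}
\partial_t p+\partial_v\big[(-v+bN(t))\,p\big]-a(N(t))\,\partial_{v}^2p=N(t)\,\delta(v-V_R),\qquad v<V_F,\label{eq1}\\
p(V_F,t)=0,\qquad N(t)=-a(N(t))\,\partial_vp(V_F,t),\qquad a(N)=a_0+a_1N.\label{eq2}
\end{gather}
A neuron fires at $V_F$ and restarts at $V_R<V_F$. Voltages are measured from the resting potential shifted by the mean external input. Each spike changes the mean of the current received by the other neurons through the connectivity $b$, which is negative for an inhibitory network. It also changes the variance of this current through $a_1\ge0$. The constant $a_0>0$ is the external noise.

C\'aceres, Carrillo and Perthame \cite{CCP} began the analysis of this equation. They proved finite time blow-up for $b>0$, found regimes with no steady state and with several, and proved relaxation in the linear case. They took blow-up as a sign of complicated dynamics, and asked what a bifurcation analysis would give. They also noticed two special features of the case $a_1>0$. For $b<0$, drift and diffusion compete in the equation for the steady states. Moreover, the relation defining $N$ breaks down when $a_1|\partial_vp(V_F,t)|$ reaches $1$.

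Most later work concerns $a_1=0$; see the survey \cite{CR}. Classical solutions are built in \cite{CGGS}, weak connectivity is treated in \cite{CPSS}, and a stability criterion is given in \cite{CCR}. For $a_1=0$ and any $b<0$, global exponential relaxation was proved recently \cite{Bh,RFI}. In that case every solution defined on $\R$, with bounded firing rate and second moment, is stationary \cite[Corollary 6.2]{Bh}. For $a_1>0$, concentrated data blow up whatever the sign of $b$ \cite{CPSS}, and a continuation after blow-up is proposed in \cite{DZ}. The numerical picture summarized in \cite{RS} is that, without delay, a solution either blows up or converges. Richer behaviour has been sought in other models. For example, periodic solutions exist when neurons fire at a random rate \cite{CTV}, and collective chaos is observed numerically for quadratic neurons with delay \cite{PM}. We know of no earlier proof of chaos for \eqref{eq1}--\eqref{eq2}.

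We show that the competition noticed in \cite{CCP} is enough to produce chaos. When the threshold is many standard deviations above rest, firing is a rare escape, whose rate depends exponentially on the mean and variance of the voltage. Inhibitory spikes lower the mean and raise the variance, and these two quantities relax at different speeds. This gives a planar system with a homoclinic orbit, that is, a transient pulse in the firing rate. If the reset is deep, a neuron that has fired needs a long time $T$ to come back, so each pulse is followed by a faint echo. The next pulse can take either of two positions relative to this echo, and the choice is free at every step.

Several of our tools are classical. The integral equation for $N$ uses heat potentials as in \cite{CGGS}, with a regularization of the kernel in the spirit of \cite{BNR}. Its limit is a Kramers escape rate, an approximation familiar in neuroscience \cite{PG}. The homoclinic orbit comes from a Bogdanov--Takens point \cite{GH}, and the pulses are glued by the method of Melnikov, Palmer and Lin \cite{Pa,Lin}. Pulses sustained by their own echo are known in equations with a long delay \cite{YRSW}.

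Section \ref{sec:main} states the results. Section \ref{sec:rate} derives the equation for the firing rate and its asymptotic form, and Section \ref{sec:limit} studies the limit. The chaotic solutions are built in Section \ref{sec:trains}. Section \ref{sec:blow} shows that relaxation and blow-up both occur arbitrarily close to them.

\section{Chaotic solutions and blow-up}\label{sec:main}

\begin{definition}
A classical solution on a time interval is a pair $(p,N)$ of continuous nonnegative functions with the following properties. The density $p$ has mass one, is $C^{2,1}$ for $v\neq V_R,V_F$, and has one-sided derivatives in $v$ at these two points. Both $p$ and $\partial_vp$ vanish at $-\infty$. Equation \eqref{eq1} holds in distributions and \eqref{eq2} holds at every time.
\end{definition}

Weak solutions are those of \cite[Definition 2.1]{CCP}. We only use that $p(\cdot,t)$ is a probability density, that $0\le N\in L^1_{\rm loc}$, and that
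\begin{equation}\label{weak}
\frac{d}{dt}\int\phi\,p\,dv=\int\big[(-v+bN)\phi'+a(N)\phi''\big]p\,dv+N\,[\phi(V_R)-\phi(V_F)]
\end{equation}
holds in integrated form for smooth $\phi$ with $\phi$, $v\phi'$, $\phi''$ bounded on $(-\infty,V_F]$. Convergence of solutions means convergence of $(p(\cdot,t),N(t))$ in $L^1\times\R$, locally uniformly in $t$.

\begin{theorem}[Chaos]\label{th:chaos}
There are numbers $n_*>0$ and $s^1<s^2$, and a smooth function $q\not\equiv0$ decaying exponentially at $\pm\infty$, with the following property. For each $\gamma>0$ there is a nonempty open set of parameters $(V_R,V_F,b,a_0,a_1)\in\R^5$, satisfying
$$|V_R+1|<\gamma,\qquad 0<V_F,\ -b,\ a_0,\ a_1<\gamma,$$
for each of which there are $\eps>0$, $T>1/\gamma$ and classical solutions $(p^\omega,N^\omega)$ of \eqref{eq1}--\eqref{eq2} on $\R$, indexed by $\omega\in\{1,2\}^\Z$, such that:
\begin{itemize}
\item[(i)] For some times $t_j=t_j^\omega$, $j\in\Z$, with $t_0=0$,
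$$\big|t_j-t_{j-1}-T-s^{\omega_j}\big|<\gamma,\qquad \sup_{t\in\R}\Big|\frac{N^\omega(t)}{\eps}-n_*-\sum_{j\in\Z}q(t-t_j)\Big|<\gamma .$$
\item[(ii)] The set $\cK$ of all time translates of these solutions is compact. The map $(\omega,\tau)\mapsto(p^\omega,N^\omega)(\cdot+\tau)$ is a topological conjugacy from the suspension of the full shift, with the continuous roof function $\omega\mapsto t_1^\omega$, onto time translation on $\cK$.
\end{itemize}
\end{theorem}

The usual properties of such a suspension carry over. The flow on $\cK$ has positive topological entropy and a dense orbit. Its periodic orbits are dense, and their number grows exponentially with the period.

\begin{theorem}[Relaxation and blow-up near each chaotic solution]\label{th:blow}
The open set in Theorem \ref{th:chaos} can be chosen so that, for each of its points, there is a steady state such that every solution in $\cK$ is
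\begin{itemize}
\item[(i)] a limit of classical solutions on $\R$ that converge to this steady state as $t\to+\infty$;
\item[(ii)] a limit of classical solutions on intervals $(-\infty,t_k^*]$, with $t^*_k\to\infty$, none of which can be continued to a weak solution on $[t_k^*,\infty)$.
\end{itemize}
\end{theorem}

In this sense the chaotic set lies on the boundary of blow-up. A solution can follow any prescribed finite word of short and long intervals, and then either relax or blow up.

\begin{remark}\rm
The open set is thin, and its parameters have very different sizes; see \eqref{param} and \eqref{tuning}. The condition $V_R<0<V_F$ says that the external input brings the resting potential between reset and threshold. As in \cite{DZ}, we regard the mean of this input as independent of $b$. The ratio $a_1/a_0$ is large, but the firing rate is low, and along our solutions $a_1N/a_0$ is as small as we wish. We do not claim that the steady state in Theorem \ref{th:blow} is stable.
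\end{remark}

\section{The equation for the firing rate}\label{sec:rate}

\subsection{Generalities}

The change of unit $v\mapsto cv$ leaves $N$ unchanged and replaces the parameters by
\begin{equation}\label{scaling}
(cV_R,\ cV_F,\ cb,\ c^2a_0,\ c^2a_1).
\end{equation}
We may therefore work with $a_0=1$, and we write $w=V_F$.

Let $N\ge0$ be bounded and continuous on $\R$ or on $(-\infty,t^*]$. For $0<u\le\infty$ set
$$c_u(t)=b\int_0^ue^{-u'}N(t-u')\,du',\qquad\sigma_u(t)=2\int_0^ue^{-2u'}a(N(t-u'))\,du'.$$
Let $G^V_u(\cdot,t)$ be the Gaussian density with mean $Ve^{-u}+c_u(t)$ and variance $\sigma_u(t)$. It is the law at time $t$ of a neuron without threshold that was at $V$ at time $t-u$. For $u=\infty$ we drop $V$. Define, for $v\in\R$,
\begin{equation}\label{repr}
p(v,t)=G_\infty(v,t)+\int_0^\infty N(t-u)\big[G_u^{V_R}-G_u^{V_F}\big](v,t)\,du .
\end{equation}
We also set
$$K(d,\sigma)=\Big(\frac{2d}\sigma-w\Big)\frac{e^{-d^2/2\sigma}}{\sqrt{2\pi\sigma}},\qquad K_u^V=K(w-Ve^{-u}-c_u,\sigma_u)=-(2\partial_v+w)G^V_u\big|_{v=w}.$$

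\begin{proposition}\label{pr:rate}
Assume $w\ge10$, $|b|N\le1$, $a(N)\le11/10$ and, at every time,
\begin{equation}\label{volterra}
\frac{N(t)}{a(N(t))}=K_\infty(t)+\int_0^\infty N(t-u)\big[K_u^{V_R}-K_u^{V_F}\big](t)\,du .
\end{equation}
Then $p=0$ for $v\ge V_F$, and $(p,N)$ is a classical solution which satisfies \eqref{weak}.
\end{proposition}

\begin{proof}
The means are bounded and the variances are at most $11/10$. Hence the bracket in \eqref{repr} is bounded by $C(1+u^{-1/2})e^{-u}e^{-2v^2/5}$, and $|p|\le Ce^{-2v^2/5}$ uniformly in time. The same bound holds for $\partial_vp$ when $|v|$ is large. The function $p$ has mass one. By Duhamel's formula it solves \eqref{eq1} on the whole line, with right-hand side $N[\delta(v-V_R)-\delta(v-V_F)]$.

In the space variable $e^t(v-c_\infty)$ and the time variable $e^{2t}\sigma_\infty/2$, the part $u\le1$ of the integral consists of single layer heat potentials with continuous densities on $C^1$ curves. So $p$ has the required regularity. The jump relation for such potentials \cite[Chapter 8, Section 1]{Fr} reads
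$$\partial_vp(w^\pm,t)=p_1(t)\pm\frac{N(t)}{2a(N(t))},$$
where $p_1$ is obtained by differentiating \eqref{repr} under the integral at $v=w$. Thus \eqref{volterra} says that $2\partial_vp(w^+,t)+wp(w,t)=0$.

On $v>w$, the function $U=e^{t/2+3v^2/8}p$ solves a parabolic equation with zero order coefficient
$$\frac32+a(N)\Big(\frac{9v^2}{16}-\frac34\Big)-\frac34v(v-bN)\le-\frac{v^2}8+\frac{3v}4+\frac34<0,$$
and $\partial_vU=wU/4$ at $v=w^+$. For times bounded above, $U\to0$ as $v\to\infty$ or $t\to-\infty$. It can have neither a positive maximum nor a negative minimum, so $U=0$. The jump relation now gives \eqref{eq2}, and \eqref{weak} follows from the equation on the line.

It remains to prove $p\ge0$. On $v<w$, $p$ solves a Dirichlet problem with a nonnegative source. Hence, for $t'<t$,
$$\int p_-(v,t)\,dv\le\int|p(v,t')|\,\pi(v,t',t)\,dv,$$
where $\pi$ is the probability that the diffusion started from $v$ at time $t'$ stays below $w$ until time $t$. After a change of time, this event implies that a standard Brownian motion satisfies $W_\tau\le|v|+(w+1)\sqrt{1+\tau}$ for all $\tau\le e^{2(t-t')}-1$. By the law of the iterated logarithm, $\pi\to0$ as $t'\to-\infty$. Dominated convergence gives $p_-=0$.
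\end{proof}

Since $\|G^{V_R}_u-G_u^{V_F}\|_{L^1}\le Ce^{-u}$, bounded locally uniform convergence of firing rates implies convergence of the densities \eqref{repr}. It is therefore enough to work with $N$.

\subsection{Case of a high threshold and a deep reset}

We take $w$ large, $w^3<T<2w^3$, and
\begin{equation}\label{param}
\eps=\frac{we^{-w^2/2}}{\sqrt{2\pi}},\qquad V_R=-\frac{e^T}w,\qquad b=\frac B{\eps w},\qquad a_1=\frac H{\eps w^2},\qquad N=\eps n .
\end{equation}
Numbers $B_0<0<H_0$ and $R>0$ will be fixed in Section \ref{sec:limit}. Set
$$\eta=w^{-2}+|B-B_0|+|H-H_0| .$$
From now on $\eta$ is small and $o(1)$ refers to $\eta\to0$. All constants and error terms are uniform in the other variables. Note that $\eps T=O(w^{-2})$, and that $e^{-cT}=o(\eps)$ for each fixed $c>0$.

Let $\cN$ be the set of continuous functions with $0\le n\le R$. For $n\in\cN$ put
$$x_u(t)=B\int_0^ue^{-u'}n(t-u')\,du',\qquad y_u(t)=H\int_0^ue^{-2u'}n(t-u')\,du',$$
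and $x=x_\infty$, $y=y_\infty$. Then $c_u=x_u/w$ and $\sigma_u=1-e^{-2u}+2y_u/w^2$. We measure the past with
$$|h|_t=\sup_{u\ge0}e^{-u/2}|h(t-u)| .$$
An operator $S:\cN\to C(\R)$ is \emph{of size $c$} if it commutes with translations and
$$|S(n)(t)|\le c,\qquad|S(n)(t)-S(\tilde n)(t)|\le c\,|n-\tilde n|_t .$$

\begin{lemma}[Asymptotic form]\label{lm:asym}
For $n\in\cN$, the bounds assumed in Proposition \ref{pr:rate} hold, and \eqref{volterra} is equivalent to $\cH(n)(t)=0$, where
\begin{equation}\label{defH}
\cH(n)(t)=n-e^{x+y}-S(n)+\eps\int_0^\infty n(t-u)\,J(x(t),y(t),u-T)\,du .
\end{equation}
Here $S$ is of size $Cw^{-2}$. For bounded $(x,y)$, uniformly in $s\in\R$,
\begin{equation}\label{Jbound}
|J|+|\nabla J|\le C\min(1,e^{-s}),\qquad J(x,y,s)=e^{x+y}\chi(s)+o(1),\qquad\chi(s)=1-e^{-e^{-s}} .
\end{equation}
\end{lemma}

\begin{proof}
We have $bN=Bn/w$ and $a(N)=1+Hn/w^2$, which gives the bounds. With $\sigma=1+2y/w^2$, define
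$$F(x,y)=\frac{K(w-x/w,\sigma)}\eps=\Big(\frac{2(1-x/w^2)}\sigma-1\Big)\sigma^{-1/2}\exp\Big(\frac{x+y-x^2/(2w^2)}\sigma\Big).$$
On bounded sets, $F=e^{x+y}+O(w^{-2})$ in $C^1$. For $x$ bounded above and $y$ bounded, $F$ and its derivatives up to order two are $O(e^{x/2})$. Therefore
$$J(x,y,s)=F(x,y)-F(x-e^{-s},y)$$
satisfies \eqref{Jbound}. Divide \eqref{volterra} by $\eps$ and write
$$K_u^{V_R}-K_u^{V_F}=-\eps J(x,y,u-T)-\big[K_u^{V_F}-K_\infty\big]+\big[K_u^{V_R}-\eps F(x-e^{T-u},y)\big].$$
The operators $n-n/a(N)$ and $F(x,y)-e^{x+y}$ are of size $Cw^{-2}$. So it suffices to show that each bracket, as an operator in $n$, is of size $k(u)$ with $\int_0^\infty e^{u/2}k(u)\,du\le Cw^{-2}$.

We use two facts. First, $x_u$ and $y_u$ are of size $C\min(u,1)$. Second, $x-x_u$ and $y-y_u$ are bounded by $Ce^{-u}$, and their Lipschitz constants for $|\cdot|_t$ are at most $Ce^{-u/2}$. The factor $e^{u/2}$ above only multiplies the bound on the bracket, and not its Lipschitz constant. For large $u$ it is thus also enough to obtain
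\begin{equation}\label{enough}
\text{the bound } Cw^{-2}e^{-u}\quad\text{and the Lipschitz constant } Cw^{-2}e^{-u/2}.
\end{equation}

\emph{First bracket, $u\le1$.} The arguments of $K$ are
$$d=w(1-e^{-u})(1+\theta_1/w^2),\qquad\sigma_u=(1-e^{-2u})(1+\theta_2/w^2),$$
with $\theta_1,\theta_2$ of size $C$. Hence
$$\frac{2d}{\sigma_u}-w=w\tanh\frac u2+O(w^{-1}),\qquad\frac{d^2}{2\sigma_u}=\frac{w^2}2\tanh\frac u2\,\big(1+O(w^{-2})\big)\ge\frac{w^2u}5 .$$
So $K_u^{V_F}$ and its derivatives in $\theta_1,\theta_2$ are bounded by $C(wu+w^{-1})u^{-1/2}e^{-w^2u/5}$, whose integral is $O(w^{-2})$. The term $K_\infty$ is of size $C\eps$.

\emph{First bracket, $u\ge1$.} It equals $\Phi(e^{-u},x_u,y_u)-\Phi(0,x,y)$, where
$$\Phi(\vartheta,x,y)=K\big(w(1-\vartheta)-x/w,\ 1-\vartheta^2+2y/w^2\big),\qquad0\le\vartheta\le1/e .$$
Since $\frac12\tanh\frac12>\frac15$, we have $\|\Phi\|_{C^2}\le Ce^{-w^2/5}$. Writing the difference as the integral of $\nabla\Phi$ along a segment gives \eqref{enough}.

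\emph{Second bracket, $u\ge T/2$.} Here $K_u^{V_R}=\eps F(x_u-e^{T-u},\,y_u-w^2e^{-2u}/2)$ and $w^2e^{-2u}\le e^{-u}$. The $C^2$ bound on $F$ gives \eqref{enough} in the same way.

\emph{Second bracket, $u\le T/2$.} Now $d\ge e^{T/2}/w$ and $\sigma_u\le2$, so $K$ and $\nabla K$ are $O(we^{-d^2/8})$. Both terms of the bracket are of size $Ce^{-T}$, which is enough.
\end{proof}

\section{The limit equation and its homoclinic orbit}\label{sec:limit}

As $\eta\to0$, the equation $\cH(n)=0$ becomes
\begin{equation}\label{limit}
n=e^{\kappa*n},\qquad\kappa(u)=(B_0e^{-u}+H_0e^{-2u})\,\mathbf 1_{u>0}.
\end{equation}
Set $P=B_0+H_0$ and $Q=2B_0+H_0$. Since $(\partial_t+1)(\partial_t+2)(\kappa*n)=Pn'+Qn$, solutions bounded in the past correspond, through $z=\kappa*n=\log n$, to solutions of
\begin{equation}\label{ode}
z''+(3-Pe^z)z'+2z-Qe^z=0
\end{equation}
that are bounded in the past. Let $\kappa_1(u)=(2e^{-2u}-e^{-u})\mathbf 1_{u>0}$, the kernel with $P=1$ and $Q=0$.

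\begin{lemma}\label{lm:hom}
There are $B_0<0<H_0$ with $Q>0$, and a constant solution $n_*$ of \eqref{limit}, such that:
\begin{itemize}
\item[(a)] The operator $\cL_*h=h-n_*\,\kappa*h$ is invertible on $C_b(\R)$.
\item[(b)] There is a smooth solution $n_0=n_*+q$, where $q,q'$ decay exponentially and $q'(0)\ne0$. The kernel of $\cL_0h=h-n_0\,\kappa*h$ in $C_b(\R)$ is spanned by $q'$. There is a smooth, exponentially decaying $\psi\not\equiv0$ with $\int\psi\,\cL_0h=0$ for all $h\in C_b(\R)$.
\item[(c)] The number $m=\int\psi\,n_0\,(\kappa_1*n_0)$ is not zero.
\item[(d)] The function
$$M(s)=\iint\psi(t)\,n_0(t)\,q(t')\,\chi(s+t-t')\,dt'\,dt$$
takes the same value $M_*$ at two points $s^1<s^2$, and $M'\neq0$ at both.
\item[(e)] There is an increasing solution $n^+$ on $(-\infty,0]$, with limit $n_*$ at $-\infty$, such that
$$\int_{2/3}^{3/4}e^{\lambda x(0)+\lambda^2y(0)}\,\frac{d\lambda}\lambda>\frac8Q,$$
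where $x,y$ are computed from $n^+$ with $(B,H)=(B_0,H_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
For small $\delta>0$ and bounded $\alpha$, take
$$z_*=1+\delta^2/2,\qquad n_*=e^{z_*},\qquad Q=2z_*/n_*,\qquad P=(3+\delta^2\alpha)/n_* .$$
Then $z_*$ is an equilibrium of \eqref{ode}, and $(B_0,H_0)\to(-1/e,4/e)$ as $\delta\to0$.

\emph{Proof of (a).} The Laplace symbol of $\cL_*$ is $(\lambda^2-\delta^2\alpha\lambda-\delta^2)/((\lambda+1)(\lambda+2))$. Its zeros are real and of opposite signs. So $z_*$ is a saddle, and the inverse of $\cL_*$ is the identity plus convolution with an integrable kernel.

\emph{Proof of (b).} The substitution $z=z_*-\delta^2Z(\delta t)$ turns \eqref{ode} into
$$Z''=Z-Z^2+\delta(\alpha-3Z)Z'+O(\delta^2),$$
with a smooth remainder that vanishes at $Z=Z'=0$. For $\delta=0$ there is the homoclinic orbit $Z_0(\tau)=\frac32\cosh^{-2}(\tau/2)$. By Melnikov's formula \cite[Section 4.5]{GH}, the splitting of the stable and unstable manifolds is a smooth function, proportional to
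$$\delta\Big[\int(\alpha-3Z_0)\,Z_0'^2\,d\tau+O(\delta)\Big].$$
The integral has a simple zero in $\alpha$. The implicit function theorem gives $\alpha=\alpha(\delta)$ and homoclinic orbits $Z_\delta\to Z_0$. By the stable manifold theorem, $Z_\delta$ and its first three derivatives are bounded by $Ce^{-|\tau|/2}$, uniformly in $\delta$. Let $z_0$ be the corresponding solution of \eqref{ode}, and $n_0=e^{z_0}$.

If $\cL_0h=0$, then $\kappa*h$ solves the variational equation of \eqref{ode} and is bounded together with its derivative. Since $z_*$ is a saddle, it is a multiple of $z_0'$. So $h$ is a multiple of $q'$. Next put
$$\varphi(t)=\delta Z_\delta'(\delta t)\exp\int_0^t(3-Pn_0),\qquad\psi=Q\varphi-P\varphi' .$$
These functions decay exponentially because $3-Pn_0=O(\delta^2)$. Differentiating \eqref{ode} shows that $\varphi''-3\varphi'+2\varphi=n_0\psi$. Integration by parts then gives
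$$\int\psi\,n_0\,(\kappa*h)=\int(Q\varphi-P\varphi')h=\int\psi h .$$

\emph{Proof of (c).} In the same way $m=\int\varphi\,n_0'$. The integrand is $z_0'^2$ times a negative function, so $m\ne0$. In particular $\psi\not\equiv0$.

\emph{Proof of (d).} As $\delta\to0$,
$$\delta^{-1}(n_0\psi)(\tau/\delta)\to2Z_0'(\tau),\qquad\delta^{-2}q(\tau/\delta)\to-eZ_0(\tau),$$
and both functions are bounded by $Ce^{-|\tau|/4}$. Also $\chi(\tau/\delta)\to\mathbf 1_{\tau<0}$ for $\tau\ne0$. Hence, for fixed $s$,
$$\delta^{-1}M(s/\delta)\to-2e\int Z_0(\tau-s)Z_0(\tau)\,d\tau .$$
The limit has a strict global minimum at $s=0$. So $M(0)<\min M(\pm1/\delta)$ for small $\delta$. By Sard's theorem, $M$ has a regular value $M_*$ strictly between these two numbers, and it is attained on both sides of $0$.

We now fix $\delta$, small enough also to have $B_0<0$ and $B_0+H_0/3>0$. A common translation of $q$ and $\psi$ changes neither $m$ nor $M$, and makes $q'(0)\neq0$.

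\emph{Proof of (e).} Follow the branch of the unstable manifold on which $z>z_*$. There $Qe^z-2z>0$, so $z''>0$ wherever $z'=0$, and $z'$ stays positive. We have $(z'+3z-Pe^z)'=Qe^z-2z$. If $z$ were bounded, the solution would be global and $z'$ would tend to infinity, which is absurd. So $z$ is unbounded.

Let $X=\int_0^\infty e^{-u}n(t-u)\,du$, with $n=e^z$. Since $z=x+y\le H_0X$, the function $X$ is unbounded too. Since $n$ increases, $y\ge H_0X/2$. Thus $\lambda x+\lambda^2y\ge\frac23(B_0+H_0/3)X$ for $\lambda\ge2/3$, and it remains to choose the origin of time late enough.
\end{proof}

We fix these objects, and take $R=1+\max(\sup n_0,\,n^+(0))$.

\section{Trains of pulses}\label{sec:trains}

\subsection{Generalities}

On constants, $\cH(n)$ equals $n-e^{Qn/2}$ up to a term of size $C\eta$, and $n_*$ is a simple zero of this function. So $\cH$ has a unique constant zero $\bar n=n_*+O(\eta)$ near $n_*$, which depends continuously on the parameters. We split $\cH=\cG+\eps D$, with
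$$D(n)(t)=\int_0^\infty\big(n(t-u)-\bar n\big)J(x(t),y(t),u-T)\,du,\qquad\cG(n)=n-e^{\kappa*n}-E(n).$$
Then $\cG(\bar n)=0$. By Lemma \ref{lm:asym},
\begin{equation}\label{Esize}
E\text{ is of size }C\eta,\qquad E(n)=e^{x+y}-e^{\kappa*n}+O(w^{-2}),
\end{equation}
while $|D(n)|\le CT$ and $|D(n)-D(\tilde n)|(t)\le CT\sup_{(-\infty,t]}|n-\tilde n|$. The echo is the term $\eps D$. The bound on $E$ is far larger than $\eps$, so $E$ will be included in the pulse rather than treated as an error.

Let $\cJ$ be an interval of integers, possibly empty or infinite, and let $(t_j)_{j\in\cJ}$ satisfy $t_j-t_{j-1}\ge T/2$. Fix $\theta\in C_c^\infty(\R)$ with $\int\psi\theta=1$. Write $\theta_j=\theta(\cdot-t_j)$, $\psi_j=\psi(\cdot-t_j)$ and
$$n^\sharp=n_*+\sum_jq(\cdot-t_j),\qquad\cL^\sharp h=h-n^\sharp\,\kappa*h .$$
A \emph{weight} is a bounded positive function $\varpi$ whose logarithm is $\nu$-Lipschitz. Here $\nu\in(0,1/4)$ is smaller than the decay rates of $q,q',\psi$, and is fixed in the next lemma. For $(h,\xi)\in C_b(\R)\times\ell^\infty(\cJ)$ set
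$$\|(h,\xi)\|_\varpi=\max\Big(\sup_t\varpi(t)|h(t)|,\ \sup_j\varpi(t_j)|\xi_j|\Big).$$

\begin{lemma}\label{lm:lin}
If $\nu$ and $\eta$ are small, the operator
$$\cA(h,\xi)=\Big(\cL^\sharp h-\sum_j\xi_j\theta_j,\ (h(t_j))_j\Big)$$
is invertible on $C_b(\R)\times\ell^\infty(\cJ)$, and $\|(h,\xi)\|_\varpi\le C\|\cA(h,\xi)\|_\varpi$ for every weight.
\end{lemma}

\begin{proof}
Suppose that the estimate fails for $\varpi=1$. Then there is a sequence of problems with $T\to\infty$, $\|(h,\xi)\|_1=1$ and $\cA(h,\xi)\to0$. Choose a time at which $|h|\ge1/2$, or a time $t_j$ with $|\xi_j|\ge1/2$. Up to a term tending uniformly to zero, the functions $h$ are uniformly Lipschitz. So their translates have locally uniform limits along a subsequence.

If the distance from the chosen time to $\{t_j\}$ tends to infinity, we obtain a nonzero bounded solution of $\cL_*h=0$, contrary to Lemma \ref{lm:hom}(a). Otherwise we centre at the nearest $t_j$, and obtain a nonzero pair with $\cL_0h=\xi\theta$ and $h(0)=0$. Multiplying by $\psi$ gives $\xi=0$. Then $h$ is a multiple of $q'$, and $h(0)=0$ gives $h=0$. This contradiction proves the estimate for $\varpi=1$.

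Conjugation by a weight changes $\cA$ by $O(\nu)$ in operator norm, since $\int|\kappa(u)|(e^{\nu u}-1)\,du=O(\nu)$ and $\theta$ has compact support. This gives the weighted estimate.

For finite $\cJ$, $\cA$ is an injective compact perturbation of $(h,\xi)\mapsto(\cL_*h,\xi)$, so it is onto. For infinite $\cJ$, solve on finite subintervals and take a locally uniform limit.
\end{proof}

Let $\cF$ be $\cG$ or $\cH$. Let $n,\tilde n\in\cN$ be within $r$ of $n^\sharp$ in the uniform norm, and set $h=n-\tilde n$. Since $e^{\kappa*n^\sharp}=n^\sharp+o(1)$, we have
\begin{equation}\label{linz}
\big|\cF(n)-\cF(\tilde n)-\cL^\sharp h\big|(t)\le(Cr+o(1))\,|h|_t+o(1)\sup_{(-\infty,t]}|h|,
\end{equation}
and the last term is absent for $\cG$. Moreover $\int|\psi_j|\,|n^\sharp-n_0(\cdot-t_j)|=o(1)$. With Lemma \ref{lm:hom}(b), this gives
\begin{equation}\label{proj}
\int\psi_j\,\big[\cH(n)-\cH(\tilde n)\big]=o(1)\,\|n-\tilde n\|_\infty\qquad\text{if }n,\tilde n=n^\sharp+o(1).
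\end{equation}

\begin{lemma}[Solutions with defects]\label{lm:nonlin}
There is $r\in(0,\frac12\min(1,\inf n_0))$ such that the following holds for small $\eta$. For every Lipschitz $f$ with $\|f\|_\infty\le r^2$, the problem
\begin{equation}\label{defect}
\cF(n)=f+\sum_j\xi_j\theta_j,\qquad n(t_j)=n_0(0)\ \ (j\in\cJ),\qquad\|n-n^\sharp\|_\infty\le r
\end{equation}
has a unique solution $(n,\xi)\in C_b\times\ell^\infty$, and ${\rm Lip}(n)\le C(1+{\rm Lip}(f))$. Any two pairs with $n,\tilde n$ within $r$ of $n^\sharp$ satisfy
\begin{equation}\label{stab}
\|(n-\tilde n,\xi-\tilde\xi)\|_\varpi\le C\,\Big\|\Big(\cF(n)-\cF(\tilde n)-\sum_j(\xi_j-\tilde\xi_j)\theta_j,\ \big((n-\tilde n)(t_j)\big)_j\Big)\Big\|_\varpi .
\end{equation}
Here $\varpi$ is any weight if $\cF=\cG$, and any nonincreasing weight if $\cF=\cH$.
\end{lemma}

\begin{proof}
We have $\varpi(t)|h|_t\le\sup\varpi|h|$. For nonincreasing $\varpi$, the same holds with $\sup_{(-\infty,t]}|h|$ in place of $|h|_t$. So \eqref{stab} follows from \eqref{linz} and Lemma \ref{lm:lin}, for small $r$. For the same reason the map
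$$(n,\xi)\mapsto(n,\xi)-\cA^{-1}\Big(\cF(n)-f-\sum_j\xi_j\theta_j,\ (n(t_j)-n_0(0))_j\Big)$$
has Lipschitz constant at most $1/2$ on the ball of radius $r$ around $(n^\sharp,0)$. It moves the centre by at most $Cr^2+o(1)\le r/2$. This gives existence, and \eqref{stab} gives uniqueness.

Finally, $\kappa*n$ is uniformly Lipschitz. Subtracting \eqref{defect} from its translate gives
$$\|n(\cdot+\tau)-n\|_\infty\le C(1+{\rm Lip}(f))|\tau|+o(1)\|n(\cdot+\tau)-n\|_\infty.\qedhere$$
\end{proof}

\begin{remark}\label{rk:cont}\rm
The operators $\cG$ and $\cH$ pass to the limit under locally uniform convergence in $\cN$. By dominated convergence, this remains true when $(w,T,B,H)$ varies continuously. Ascoli's theorem and uniqueness then show that $n$ (locally uniformly) and each $\xi_j$ depend continuously on these parameters, on $(t_j)$ in the product topology, and on translations of $f$.
\end{remark}

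\subsection{One pulse and the choice of parameters}

Let $(n_1,\xi^\circ)$ solve \eqref{defect} with $\cF=\cG$, $f=0$, $\cJ=\{0\}$ and $t_0=0$. Set $q_1=n_1-\bar n$ and
$$M_0=\int\psi(t)\,n_0(t)\int_{-\infty}^tq(t')\,dt'\,dt .$$

\begin{lemma}\label{lm:tune}
We have $|q_1-q|(t)\le C\eta e^{-\nu|t|}$. The condition
\begin{equation}\label{tuning}
|\xi^\circ+\eps(M_0+M_*)|<\eta\,\eps
\end{equation}
defines an open set of $(w,T,B,H)$, which contains points with $\eta$ arbitrarily small.
\end{lemma}

\begin{proof}
Since $\cG(\bar n)=0$ and $q=n_*(e^{\kappa*q}-1)$,
$$\cG(\bar n+q)=\big(1-e^{Q\bar n/2}/n_*\big)q-\big[E(\bar n+q)-E(\bar n)\big]=O(\eta e^{-\nu|t|}).$$
Apply \eqref{stab} to $(n_1,\xi^\circ)$ and $(\bar n+q,0)$ with $\varpi=\min(k,e^{\nu|t|})$, and let $k\to\infty$. This proves the first claim. Thus $n_1-n_0=O(\eta)$, and Lemma \ref{lm:hom}(b) gives
$$\xi^\circ=\int\psi\,\cG(n_1)=-\int\psi\,E(n_0)+O(\eta^2).$$
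Take $(B,H)=(B_0-\beta,H_0+2\beta)$ with $|\beta|\le1/w$. By \eqref{Esize}, $\xi^\circ=-m\beta+O(w^{-2})$. Since $m\ne0$ and $\xi^\circ$ is continuous, for every large $w$ there is such a $\beta$ with $\xi^\circ=-\eps(M_0+M_*)$. Openness also follows from continuity.
\end{proof}

From now on we assume \eqref{tuning}.

\subsection{Existence and uniqueness of trains}

Fix disjoint compact intervals $I_1,I_2$, centred at $s^1,s^2$, on which $M'\ne0$. Let $\omega\in\{1,2\}^\Z$, and let $\cJ$ be $\Z$ or $\{j\le k\}$ with $k\ge0$. We consider times such that
\begin{equation}\label{times}
t_0=0,\qquad s_j:=t_j-t_{j-1}-T\in I_{\omega_j}\quad(j\in\cJ).
\end{equation}

\begin{lemma}[Existence]\label{lm:exist}
Let $(n,\xi)$ solve \eqref{defect} with $\cF=\cH$ and $f=0$. Set $n^\flat=\bar n+\sum_jq_1(\cdot-t_j)$. Then
\begin{equation}\label{expansion}
\|n-n^\flat\|_\infty\le C\eps,\qquad\xi_j=\eps\big(M(s_j)-M_*+o(1)\big).
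\end{equation}
For some choice of $(s_j)$ all the $\xi_j$ vanish. For any such choice, $s_j=s^{\omega_j}+o(1)$.
\end{lemma}

\begin{proof}
If $t_j$ is the nearest pulse time to $t$, then $|n^\flat-n_1(\cdot-t_j)|_t\le Ce^{-\nu T/4}=o(\eps)$. Hence
$$\cG(n^\flat)=\xi^\circ\sum_j\theta_j+o(\eps),\qquad n^\flat(t_j)=n_0(0)+o(\eps).$$
An interval of length $T$ contains at most three of the $t_j$, so \eqref{Jbound} gives $D(n^\flat)=O(1)$. By \eqref{stab}, $n-n^\flat$ and $\xi_j-\xi^\circ$ are $O(\eps)$. Multiplying \eqref{defect} by $\psi_j$ and using \eqref{proj}, we get
$$\xi_j=\xi^\circ+\eps\int\psi_j\,D(n^\flat)+o(\eps).$$
For bounded $t$, Lemma \ref{lm:tune} and \eqref{Jbound} give
$$D(n^\flat)(t_j+t)=n_0(t)\Big[\int_{-\infty}^tq(t')\,dt'+\int_\R q(t')\,\chi(s_j+t-t')\,dt'\Big]+o(1).$$
The two integrals come from the pulses $j$ and $j-1$. Later pulses are exponentially small on $(-\infty,t_j+t]$. Earlier ones are centred at lags $u\ge2T-C$, where $J$ is exponentially small. Thus $\int\psi_jD(n^\flat)=M_0+M(s_j)+o(1)$, and \eqref{expansion} follows from \eqref{tuning}.

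Let $\Pi_j$ be the projection of $\R$ onto $I_{\omega_j}$. By Remark \ref{rk:cont}, the map
$$s_j\mapsto\Pi_j\big(s_j-M'(s^{\omega_j})\,\xi_j\big),\qquad j\in\cJ,$$
is continuous on the compact convex set $\prod_jI_{\omega_j}$. It has a fixed point by Tychonoff's theorem. By \eqref{expansion}, $M'(s^{\omega_j})\xi_j$ is positive when $s_j$ is the right end of $I_{\omega_j}$, and negative when it is the left end. So every coordinate of the fixed point is interior, and $\xi_j=0$. The last claim also follows from \eqref{expansion}.
\end{proof}

\begin{lemma}[Uniqueness]\label{lm:unique}
For $\cJ=\Z$ and given $\omega$, only one choice of $(s_j)$ in Lemma \ref{lm:exist} makes all the $\xi_j$ vanish.
\end{lemma}

\begin{proof}
\emph{Step 1: trains are flat between pulses.} Let $n$ be such a solution, and let $\rho(t)$ be the distance from $t$ to $\{t_j\}$. By \eqref{expansion}, $|n-\bar n|\le C(\eps+e^{-\nu\rho})$. We have
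$$D(n)(t)=\int_{-\infty}^t(n(t')-\bar n)\,J(x(t),y(t),t-t'-T)\,dt',$$
so \eqref{Jbound} shows that the time derivative of $D(n)$ is $O(1)$. For $|\tau|\le1$, the difference $h=n(\cdot+\tau)-n$ is $O(|\tau|)$ and therefore satisfies
$$|\cL_*h|(t)\le C|\tau|(\eps+e^{-\nu\rho(t)})+o(1)\,|h|_t .$$
Apply Lemma \ref{lm:lin} with $\cJ=\emptyset$ and $\varpi=\min(1/\eps,e^{\nu\rho})$. We obtain, almost everywhere,
\begin{equation}\label{flat}
|n'|\le C(\eps+e^{-\nu\rho}).
\end{equation}

\emph{Step 2: alignment of two trains.} Let $\tilde n$ be a second solution, with $\tilde t_j$, $\tilde s_j$, $\tilde\rho$, $\tilde\psi_j$ defined accordingly. Let $\ell=\sup_j|s_j-\tilde s_j|$, which is $o(1)$. The translate $n^{(j)}=n(\cdot-\tilde t_j+t_j)$ solves $\cH=0$ and has its $j$th pulse at $\tilde t_j$.

Let $\bar t_j=(\tilde t_{j-1}+\tilde t_j)/2$, and call $[\bar t_j,\bar t_{j+1}]$ the $j$th cell. Define $\hat n=n^{(j)}$ on this cell, except on $[\bar t_j,\bar t_j+1]$, where we interpolate linearly from $n^{(j-1)}$ to $n^{(j)}$.

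The function $g_j=\hat n-n^{(j)}$ vanishes on $[\bar t_j+1,\bar t_{j+1}]$. By \eqref{flat}, $|g_j|\le C\ell(\eps+e^{-\nu\tilde\rho})$ on the cells $j-3,\dots,j$, and $|g_j|\le C(j-i)\ell$ on each earlier cell $i$. For $t$ in the $j$th cell we deduce that $|g_j|_t\le C\eps\ell e^{-(t-\bar t_j)/2}$. Since $\cH(n^{(j)})=0$,
\begin{equation}\label{resid}
\cH(\hat n)(t)=\eps\int_{-\infty}^tg_j(t')\,J(\hat x(t),\hat y(t),t-t'-T)\,dt'+O\big(\eps\ell e^{-(t-\bar t_j)/2}\big).
\end{equation}
The integral is $O(\ell)$ by \eqref{Jbound}. Also $\hat n(\tilde t_j)=n_0(0)=\tilde n(\tilde t_j)$, and both $\hat n$ and $\tilde n$ are within $o(1)$ of the train $n^\sharp$ built on $(\tilde t_j)$. So \eqref{stab} gives $\|\hat n-\tilde n\|_\infty\le C\eps\ell$, and then \eqref{proj} gives
\begin{equation}\label{small}
\int\tilde\psi_j\,\cH(\hat n)=o(1)\,\eps\ell .
\end{equation}

\emph{Step 3: a second evaluation.} Consider \eqref{resid} at time $\tilde t_j+t$, with $t$ bounded. The cells $i\le j-2$ contribute $o(1)\ell$ to the integral, because their lags exceed $3T/2-C$. The remaining times at distance more than $L$ from $\tilde t_{j-1}$ contribute at most $C\ell(\eps T+e^{-\nu L})$. For $|t'|\le L$,
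$$g_j(\tilde t_{j-1}+t')=-(s_j-\tilde s_j)\int_0^1n'\big(t_{j-1}+t'+\lambda(s_j-\tilde s_j)\big)\,d\lambda .$$
The last integral is bounded. It tends weakly to $q'(t')$ as $\eta\to0$, since $n(t_{j-1}+\cdot)\to n_0$ locally uniformly, uniformly in $j$. By \eqref{Jbound}, the integral in \eqref{resid} is therefore
$$-(s_j-\tilde s_j)\,n_0(t)\int q'(t')\,\chi(\tilde s_j+t-t')\,dt'+o(1)\,\ell .$$
Multiplying by $\psi(t)$ and integrating by parts in $t'$, we find
$$\int\tilde\psi_j\,\cH(\hat n)=-\eps(s_j-\tilde s_j)M'(\tilde s_j)+o(1)\,\eps\ell .$$
Comparison with \eqref{small} gives $\ell\le o(1)\,\ell$, so $\ell=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:chaos}]
Let $n^\omega$ and $t^\omega_j$ be given by Lemmas \ref{lm:exist} and \ref{lm:unique}. Proposition \ref{pr:rate} turns $N^\omega=\eps n^\omega$ into a classical solution. Since $n^\omega=n^\sharp+o(1)$ and $s_j=s^{\omega_j}+o(1)$, (i) holds for small $\eta$.

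The functions $n^\omega$ are uniformly Lipschitz. By Ascoli's theorem and Lemma \ref{lm:unique}, $n^\omega$ and $t_j^\omega$ depend continuously on $\omega$. Uniqueness also shows that the solution attached to the shifted sequence $(\omega_{j+1})_j$ is $n^\omega(\cdot+t_1^\omega)$. So the map in (ii) is well defined and continuous on the suspension, which is compact. It is onto $\cK$ and commutes with the flows.

To see that it is injective, suppose that $n^\omega(\cdot+\tau)=n^{\omega'}$. The function $q$ is nonzero and decays, so it can be uniformly close to one of its translates only if the translation is small. Hence the pulse times of the two sides agree up to $o(1)$. After shifting $\omega$, we may assume $\tau=o(1)$. The gaps agree up to $o(1)$, so $\omega=\omega'$. If $\tau\neq0$, then $n^\omega$ has a period $o(1)$ and, being uniformly Lipschitz, oscillation $o(1)$. This contradicts $q\not\equiv0$, and (ii) follows.

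Finally, apply \eqref{scaling} with $|ce^T/w-1|<\gamma$ and $0<ce^T/w<2$. Then $|cV_R+1|<\gamma$. Since $T>w^3$, the other four parameters tend to zero as $w\to\infty$. The passage from $(c,w,T,B,H)$ to the five parameters is a homeomorphism between open sets, so Lemma \ref{lm:tune} provides the required open set.
\end{proof}

\section{Relaxation and finite time blow-up}\label{sec:blow}

We return to $a_0=1$ and \eqref{param}. The following criterion averages the exponential multipliers used in \cite{CCP,CPSS}. It applies to densities with very little mass near $V_F$.

\begin{lemma}[Blow-up]\label{lm:blow}
Assume $H>0$ and $2B+H>0$, and let
$$\phi(v)=\int_{w/2}^\infty e^{\mu v-\mu^2/2}\,\frac{d\mu}\mu .$$
If $\int\phi\,p^0\,dv>8/(2B+H)$, there is no global weak solution with initial datum $p^0$.
\end{lemma}

\begin{proof}
For $v\le w$ we have $0<\phi(v)\le e^{w(v-w)/2}\phi(w)$, and $\phi(w)\le2/\eps$. Moreover, for some $c>0$ depending on $w$,
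$$\phi''-v\phi'=e^{wv/2-w^2/8}\ge c\,\phi .$$
For $\mu=\lambda w$ with $\lambda\ge1/2$,
$$b\mu+a_1\mu^2=\lambda(B+\lambda H)/\eps\ge(2B+H)/(4\eps).$$
By \eqref{weak}, $Y(t)=\int\phi\,p\,dv$ satisfies
$$Y'\ge cY+\frac N\eps\Big(\frac{2B+H}4\,Y-2\Big).$$
The last bracket is positive at $t=0$, so it remains positive and $Y(t)\ge Y(0)e^{ct}$. This contradicts $Y\le\phi(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:blow}]
It is enough to approximate $n^\omega$. We take $\cJ=\{j\le k\}$ in \eqref{times}, and then let $k\to\infty$.

\medskip\noindent{\bf Proof of (i).} Lemma \ref{lm:exist} gives a solution $n$ of $\cH(n)=0$ whose last pulse is at $t_k$. Any locally uniform limit of $n(\cdot+\tau)$ as $\tau\to+\infty$ solves $\cH=0$ and is within $r$ of $n_*$. By Lemma \ref{lm:nonlin} with $\cJ=\emptyset$, it equals $\bar n$. So the solution converges to the steady state with firing rate $\eps\bar n$. As $k\to\infty$, these solutions are uniformly Lipschitz, and Lemma \ref{lm:unique} shows that their only limit point is $n^\omega$.

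\medskip\noindent{\bf Proof of (ii).} We attach the orbit $n^+$ after the last pulse.

\emph{Step 1: leaving the steady state.} Let $\zeta$ be a smooth cut-off, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
$$h^+(t)=\zeta(t)\big(n^+(t-L)-n_*\big),\qquad f^+=n_*+h^+-e^{\kappa*(n_*+h^+)} .$$
Fix $L\ge1$, independent of $\eta$, such that $\|h^+\|_\infty\le r/2$ and $\|f^+\|_\infty\le r^2$. The function $f^+$ is Lipschitz and vanishes on $(-\infty,0]$.

Let $t^\circ=t_k+T$, and solve \eqref{defect} with $\cF=\cH$ and $f=f^+(\cdot-t^\circ)$. Compare with the solution for $f=0$, using \eqref{stab} and the nonincreasing weight $\min(e^{\nu T},e^{\nu(t^\circ-t)_+})$. Each $\xi_j$ changes by at most $Ce^{-\nu T}=o(\eps)$. So the expansion of $\xi_j$ in \eqref{expansion} still holds, and the fixed point argument of Lemma \ref{lm:exist} gives times for which all the $\xi_j$ vanish.

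The resulting $n$ solves $\cH(n)=0$ on $(-\infty,t^\circ]$. As in (i), it tends to $n^\omega$ as $k\to\infty$. The pair $(n^\sharp+h^+(\cdot-t^\circ),0)$ solves the same problem \eqref{defect} up to $o(1)$. Hence, by \eqref{stab} and with $t^*=t^\circ+L$,
$$\big|n-n^+(\cdot-t^*)\big|_{t^\circ}=o(1).$$

\emph{Step 2: continuation to $t^*$.} Keep $n$ on $(-\infty,t^\circ]$. Extend it to $[t^\circ,t^*]$ by $n^+(\cdot-t^*)$ plus the constant $o(1)$ that makes it continuous, and call the result $\check n$. The value $\cH(\check n)(t)$ only depends on the past of $t$. It vanishes at $t^\circ$ and is $o(1)$ on $[t^\circ,t^*]$.

Consider the map $h\mapsto h-\cH(\check n+h)$ on continuous functions vanishing for $t\le t^\circ$, with the norm $\sup_{[t^\circ,t^*]}e^{-\Lambda(t-t^\circ)}|h(t)|$. On the ball of radius $re^{-\Lambda L}$ we have $0\le\check n+h\le R$, and the Lipschitz constant of the map is at most $C/\Lambda+o(1)$. For a fixed large $\Lambda$ it is a contraction, with a fixed point $h=o(1)$. We obtain a solution $n$ of $\cH(n)=0$ on $(-\infty,t^*]$, with
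\begin{equation}\label{close}
\big|n-n^+(\cdot-t^*)\big|_{t^*}=o(1).
\end{equation}
Let $p$ be the density given by Proposition \ref{pr:rate}.

\emph{Step 3: the criterion.} Let $\mu=\lambda w$ with $2/3\le\lambda\le3/4$. Then
$$e^{-\mu^2/2}\int e^{\mu v}G_u^V\,dv=\exp\Big(\lambda x_u+\lambda^2y_u+\mu Ve^{-u}-\frac{\mu^2e^{-2u}}2\Big).$$
For $V=V_F$ this is at most $Ce^{15w^2/32}$. Since $\mu(V_F-V_R)\le2e^T$, the values for $V_F$ and $V_R$ differ by at most $Ce^{15w^2/32}\min(1,e^{T-u})$. So \eqref{repr} gives
$$e^{-\mu^2/2}\int e^{\mu v}p\,dv=e^{\lambda x+\lambda^2y}+O\big(\eps Te^{15w^2/32}\big)=e^{\lambda x+\lambda^2y}+o(1).$$
By \eqref{close} and Lemma \ref{lm:hom}(e), for small $\eta$,
$$\int\phi(v)\,p(v,t^*)\,dv\ge\int_{2/3}^{3/4}e^{\lambda x(t^*)+\lambda^2y(t^*)}\frac{d\lambda}\lambda-o(1)>\frac8{2B+H}.$$
By Lemma \ref{lm:blow}, this solution has no weak continuation to $[t^*,\infty)$. The smallness required of $\eta$ does not depend on $\omega$ or $k$, and $t^*\to\infty$ as $k\to\infty$.
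\end{proof}

\section{Conclusion}

When the noise depends on the activity, blow-up and convergence to a steady state do not exhaust the behaviour of the NNLIF equation. On an open set of parameters, a single inhibitory population with instantaneous coupling has classical solutions realizing every sequence of two rhythms. The reset supplies the memory, and the competition between mean and variance supplies the pulses. Since these solutions are limits of solutions that blow up, the boundary of blow-up itself carries chaotic dynamics.

Our chaotic set is unstable, and the construction needs a reset that is very deep compared with the noise. We do not know whether the equation has chaotic attractors, or whether chaos persists for moderate parameters or for $V_R\ge0$. With constant noise, chaos is excluded for inhibitory networks by \cite{Bh,RFI}. Our method says nothing about excitatory networks with constant noise.

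\end{document}
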